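# Contextual Bandits with Small Changes in User Interests: Near-Tight Regret Bounds with Infinitely Many Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

The piecewise-stationary contextual bandit model of Xu et al. (2020) is considered in the case where the changes are small. Each of $K$ arms has a $d$-dimensional preference vector that stays within distance $\rho$ of an unknown centre. The arms change asynchronously, at most $S$ times in total. Users and changes are fixed in advance, and $\rho$ and $S$ are known.

Over $T$ rounds, learning the centres costs regret of order $L=\sqrt{dKT}$, and ignoring the changes around known centres costs $I=\rho T$. We show that facing both at once can cost polynomially more than $L+I$. Let $F=\sqrt{KST}$. For $I\le F$ and $T\ge d^2K^2$, the minimax regret is, up to logarithmic factors,
$$L+I+\sup_{j\ge1}\min\Big\{(LI^jF^j)^{\frac1{2j+1}},\ (\sqrt K\,LI^j)^{\frac1{j+1}},\ d^{\frac1{2j}}I\Big\}.$$
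Infinitely many values of $j$ are needed. The lower bound uses a tensor construction. The matching policy uses a cascade of filters and is not computationally efficient. Both bounds extend to hybrid payoffs, under additional conditions on $S$, the dimensions and the horizon.

## 1 Introduction

Contextual bandits are a standard model of personalized recommendation (Li et al. 2010). In each round, a system sees the features of a user, recommends one of $K$ items, and observes a noisy reward. Its regret is the expected reward it loses against a system that knows the user's interests.

Xu et al. (2020) let these interests vary, in a model with two distinctive features. Preferences for different items change at different times, and the preference matrix may be split into a time-invariant part and a time-varying part. For disjoint payoffs they bound the regret by $\tilde O(\sqrt{TMK\omega}+d\sqrt{TMK})$, where $M$ counts stationary segments and $\omega$ is a window length. Their proof requires each change to exceed a detection threshold. They leave the analysis of hybrid payoffs open.

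We ask how far such guarantees can be improved when the time-varying part is small and no threshold is assumed. A natural guess is that one can learn the invariant part, ignore the rest, and pay the sum of the two costs. This guess is false.

### 1.1 Main Results

For disjoint payoffs, Theorems 1 and 2 establish the rate in the abstract. The lower bound assumes $I\le F$ and $T\ge d^2K^2$. The upper bound holds for all parameter values, with an oblivious environment and known $\rho$ and $S$.

For example, let $d=K=n$, $S=n^2$, $\rho=n/\sqrt T$ and $T\ge n^4$. Regret $\tilde O(n\sqrt T)$ is achievable if the centres are known, and also if nothing changes. Yet the minimax regret is $\tilde\Theta(n^{7/6}\sqrt T)$. In a second example only $\rho$ varies, and the exponent of the regret is piecewise linear with infinitely many pieces.

For hybrid payoffs with $k$-dimensional cross-features and $S\ge K$, Theorem 3 gives the analogous upper bound. It is tight up to logarithms for arbitrary cross-features when $d\ge\min\{k,K\}$, $I\le F$ and $T\ge k^2K$.

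### 1.2 Related Work

Non-stationarity is usually measured by the number of changes or by their total size (Chen et al. 2019). Ding, Hsieh, and Sharpnack (2020) treat disjoint payoffs with arm-specific change points. Hu et al. (2026) reduce drift under a path-length budget to misspecification. Lazzaretto, Peters, and Pfister (2026) learn an invariant component from offline data, assuming uncorrelated invariant and varying subspaces. We know of no earlier minimax rate that depends jointly on the amplitude and the number of changes.

The closest lower bounds concern misspecification. Du et al. (2020) and Lattimore, Szepesvári, and Weisz (2020) hide a good arm among nearly orthogonal vectors. This amplifies an unstructured error by about the square root of the dimension. Takemura et al. (2021) give a corresponding upper bound, which is $\tilde O(L+\sqrt{dK}\,I)$ in our setting. Our construction with $j=1$ uses the same device. The deeper constructions are what is needed when the error may change only rarely. The $K^{1/4}T^{3/4}$ shape of the second term at $j=1$ is familiar from Abe and Long (1999).

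Our policy borrows several tools:

- independent elimination levels (Auer 2002; Chu et al. 2011);
- energy bounds for least-mean-squares filters (Cesa-Bianchi, Long, and Warmuth 1996; Hassibi, Sayed, and Kailath 1996);
- dyadic time features (compare Zhang, Cutkosky, and Paschalidis 2023);
- experts that enumerate corrections (Ben-David, Pál, and Shalev-Shwartz 2009), used for linear bandits by Jin (2026);
- defensive forecasting (Vovk, Takemura, and Shafer 2005).

The new elements are the tensor hierarchy, the cascade of filters that matches it, and the resulting rate.

## 2 Problem Formulation

There are $K\ge2$ arms and $T$ rounds. In round $t$ the learner sees a user feature $x_t\in\mathbb R^d$ with $\|x_t\|\le1$ and a nonempty set $\mathcal A_t\subseteq[K]$. It plays $a_t\in\mathcal A_t$ and observes $\mu_{t,a_t}+\eta_{t,a_t}$. The noise variables are independent, centred and 1-sub-Gaussian. Features, arm sets and means are fixed before play. The regret is
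$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}\mu_{t,a}-\mu_{t,a_t}\Big).$$

Each arm has a time-varying vector $\theta_a(t)\in\mathbb R^d$ with
$$\|\theta_a(t)\|\le\rho,\qquad \#\{(a,t):\theta_a(t+1)\ne\theta_a(t)\}\le S,$$
where $0<\rho\le1$ and $S\ge1$ is an integer. The learner knows $T$, $\rho$ and $S$. We write $R^*$ for the minimax regret.

### 2.1 Disjoint Payoff Model

Here
$$\mu_{t,a}=x_t^\top(\beta_a+\theta_a(t)),$$
with unknown centres satisfying $\|\beta_a\|\le1$. We set $k=dK$, $p=d$ and $z_{t,a}=x_t$.

### 2.2 Hybrid Payoff Model

Here the learner also sees cross-features $z_{t,a}\in\mathbb R^k$ of norm at most one, and
$$\mu_{t,a}=z_{t,a}^\top\beta+x_t^\top\theta_a(t),\qquad\|\beta\|\le1.$$
We set $p=k$.

In either model, a *class* is a maximal set of arms that share an invariant parameter. There are $k/p$ classes, each with a $p$-dimensional parameter. Define
$$L=\sqrt{kT},\qquad I=\rho T,\qquad F=\sqrt{KST},$$
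$$A_j=(LI^jF^j)^{\frac1{2j+1}},\qquad B_j=(\sqrt K\,LI^j)^{\frac1{j+1}},\qquad C_j=p^{\frac1{2j}}I,$$
$$\Psi=L+I+\sup_{j\ge1}\min\{A_j,B_j,C_j\}.$$

### 2.3 Comparisons with Existing Models

The disjoint model is that of Xu et al., with the amplitude of the changes made explicit. Our hard instances do not satisfy their detection threshold. The instances therefore limit extensions of their theorem without contradicting it.

Their hybrid model has $z_{t,a}=\mathrm{vec}(x_ty_a^\top)$ for item features $y_a\in\mathbb R^m$, so that $k=dm$. With orthonormal item features it takes the form of Section 2.1. Section 2.2 also allows general cross-features, as in Li et al. (2010).

## 3 Minimax Regret under the Disjoint Payoff Model

We describe the hard instances first, then a policy that matches them.

### 3.1 Hard Instances

Let $v_1,\dots,v_g\in\mathbb R^q$ be unit vectors with $|v_l^\top v_{l'}|\le\kappa$ for $l\ne l'$. For a word $w\in[g]^j$, put $v_w=v_{w_1}\otimes\cdots\otimes v_{w_j}$.

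Fix a word $w^*$ and set $\xi_{w^*}=0$. If $w$ first differs from $w^*$ at position $i$, set
$$\xi_w=-(v_{w_i}^\top v_{w_i^*})\;v_{(w_1,\dots,w_i,w^*_{i+1},\dots,w^*_j)}.\tag{1}$$
This vector has norm at most $\kappa$, and it exactly cancels the inner product of $v_w$ with $v_{w^*}$. As $w$ runs through all $g^j$ words in lexicographic order, $\xi_w$ changes fewer than $jg$ times.

Cut the horizon into $P$ *runs* of $n$ *epochs* each, where $n\le\min\{g^j,K/2\}$ and $Pq^j\le d$. Give each run its own copy of $\mathbb R^{q^j}$ inside $\mathbb R^d$, orthogonal to the other copies. Within a run, proceed as follows.

1. Label the epochs by the first $n$ words in lexicographic order. In epoch $w$, the user feature is $v_w$.
2. For each epoch, draw a *good arm* uniformly from the arms that have not yet been good in this run.
3. If arm $a$ is good in epoch $w^*$, give $\beta_a$ the component $\Delta v_{w^*}$ in this run's subspace, and set $\theta_a(t)=\Delta\xi_w$ in each epoch $w$ of the run. For all other arms, both are zero.

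In every epoch the good arm then has mean $\Delta$ and all others have mean zero. The time-varying vectors have norm only $\kappa\Delta$.

### 3.2 Parameter Estimation

Let $\Lambda=\lceil c_0\log(2kKT)\rceil$, where $c_0$ is a sufficiently large absolute constant. The policy takes integers $0\le j<\Lambda$ and $\alpha,J\ge1$, and a number $\Delta\in[1/T,1]$. It has one *level* for each accuracy $\epsilon\in\{1,\frac12,\frac14,\dots\}$ with $\epsilon\ge\Delta$. No level uses rewards collected by another. We describe one level.

Some plays are stored as *records*, numbered $1,2,\dots$ separately for each arm. Put $\gamma_0=\omega_0=1$ and
$$\gamma_i=\frac{\epsilon^2}{\Lambda^4J^{i-1}},\qquad\omega_i=\frac{\alpha^i}{\gamma_i}\qquad(i\ge1).$$
Cut each arm's records into consecutive *stage-$i$ windows* of length $\omega_i$. These lengths are integers and each divides the next, so the windows are nested.

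Let $h=\lceil\log_2T\rceil+1$. If record $n$ has user feature $x$, its *lifted feature* is
$$\phi_n^{(0)}=h^{-1/2}\sum_{D\ni n}\mathbf e_D\otimes x.$$
Here $D$ ranges over the dyadic subintervals of $\{1,\dots,2^{h-1}\}$, and the $\mathbf e_D$ are orthonormal.

Any scalar or vector sequence $y^{(0)}$ on an arm's records is filtered by
$$y_n^{(i)}=y_n^{(i-1)}-\gamma_i\sum_{n'}\big\langle\phi_n^{(i-1)},\phi_{n'}^{(i-1)}\big\rangle\,y_{n'}^{(i)},\qquad i=1,\dots,j.\tag{2}$$
The sum is over $n'<n$ in the same stage-$i$ window. We apply (2) to the lifted features themselves, to the features $z$, and to the rewards $r$. For each class, summing over its records, let
$$V=\mathbf I+\sum z^{(j)}z^{(j)\top},\qquad\hat\beta=V^{-1}\sum z^{(j)}r^{(j)}.$$

To evaluate arm $a$ in round $t$, tentatively append it as a record with reward zero. Let $\tilde z$ and $\tilde r$ be its stage-$j$ values. The arm is *uncertain* if $\tilde z^\top V^{-1}\tilde z>\gamma_{j+1}$. Otherwise its preliminary estimate is
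$$\bar\mu_{t,a}=\tilde z^\top\hat\beta-\tilde r=\sum_{i=1}^{j+1}\langle u^{(i)},r^{(i-1)}\rangle.\tag{3}$$
For $i\le j$, the vector $u^{(i)}$ represents the linear functional subtracted at stage $i$ of (2). The last vector has entries $u^{(j+1)}_n=\tilde z^\top V^{-1}z_n^{(j)}$ on the records of the class. Let
$$U_{t,a}=\big(u^{(i)}/\sqrt{\gamma_i}\big)_{i=1}^{j+1},$$
padded with zeros and indexed by stage, arm and record number.

### 3.3 Bias Correction and Arm Selection

We will show that, up to $\epsilon/2$, the error of (3) is a linear function of $U_{t,a}$ with small norm. A family of experts guesses this function. Put
$$H=\frac{S}{J\alpha}\mathbb 1\{j\ge1\}+\frac{k}{\alpha^{j+1}}\mathbb 1\{\alpha^{j+1}<p\}.\tag{4}$$

An *expert* $f$ is a list of at most $H$ triples $(t,a,\pm)$, with repetitions allowed. There are at most $(2KT+1)^H\le e^{\Lambda H}$ experts. Each keeps a vector $\hat\Xi$, initially zero. When asked about $(t,a)$, it adds $\pm\epsilon U_{t,a}/(2\Lambda)$ to $\hat\Xi$ for each matching triple. Its prediction $f_{t,a}$ is then $\bar\mu_{t,a}-\langle U_{t,a},\hat\Xi\rangle$, clipped to $[-2,2]$.

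Each expert has a weight $Z_f$, initially one. Let
$$\psi(v)=\operatorname{sign}(v)\min\{1,(|v|/\epsilon-2)_+\}.$$
The level's forecast $\hat\mu_{t,a}$ is the smallest solution in $[-2,2]$ of
$$\sum_fZ_f\,\psi_f=0,\qquad\text{where }\psi_f=\psi(f_{t,a}-\hat\mu_{t,a}).\tag{5}$$
A solution exists by the intermediate value theorem.

**Algorithm 1.** In round $t$, set $\mathcal A=\mathcal A_t$ and visit the levels from coarse to fine. The round ends as soon as an arm is played. At each level:

1. If some arm in $\mathcal A$ is uncertain, play the first such arm and store the play as a record.
2. Otherwise compute $\hat\mu_{t,a}$ for each $a\in\mathcal A$ in order. With probability $\Delta/\epsilon$, draw $a$ uniformly from $[K]$. If $a\in\mathcal A$, play it as a *probe*, observe $r$, and multiply each $Z_f$ by
$$\exp\big(\nu\psi_f\,(r-\hat\mu_{t,a})-\nu\epsilon\psi_f^2/2\big),\qquad\nu=\epsilon/40.$$
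3. If no arm was played, remove from $\mathcal A$ every arm whose forecast is more than $8\epsilon$ below the largest.

If all levels are passed, play any remaining arm.

### 3.4 Regret Analysis

**Theorem 1.** *In the disjoint payoff model, suppose $I\le F$ and $T\ge d^2K^2$. Then, for an absolute constant $c>0$,*
$$R^*\ge c\,\Psi/\sqrt{\log(2kK)}.$$
*This holds even with Gaussian noise and all arms always available.*

**Theorem 2.** *In the disjoint payoff model, $R^*=O(\Psi\log^4(2kKT))$ for all parameter values.*

*Proof.* See Appendices A and B. ∎

**Remark 1.** Each $A_j$ is a weighted geometric mean of $L$ and $\sqrt{IF}$. For $I\ge F$, Theorem 2 therefore gives regret $\tilde O(L+I)$. So the condition $I\le F$ excludes no case in which the changes are amplified by more than logarithmic factors.

## 4 Extension to the Hybrid Payoff Model

Algorithm 1 applies unchanged, with all arms in one class. In the hard instance, the first letter of a word now indexes arms instead of time.

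**Theorem 3.** *In the hybrid payoff model with $S\ge K$,*
$$R^*=O\big(\min\{\Psi,\ L+\sqrt d\,F\}\log^4(2kKT)\big).$$
*If also $d\ge\min\{k,K\}$, $I\le F$ and $T\ge k^2K$, then $R^*\ge c\,\Psi/\sqrt{\log(2kK)}$.*

*Proof.* See Appendix C. ∎

**Remark 2.** The upper bound covers the product features of Xu et al. and needs no detection threshold. It concerns our policy, not their PSLinUCB-Hybrid. The lower bound uses general cross-features, and we do not claim tightness for product features with $m<K$.

## 5 Numerical Examples

Both examples are exact evaluations of $\Psi$ in the disjoint model.

**A polynomial gap.** Let $d=K=n$, $S=n^2$, $\rho=n/\sqrt T$ and $T\ge n^4$. Then $L=I=n\sqrt T$, and
$$A_j/L=n^{\frac j{4j+2}},\qquad B_j/L=n^{\frac1{2j+2}},\qquad C_j/L=n^{\frac1{2j}}.$$
Hence $R^*=\tilde\Theta(n^{7/6}\sqrt T)$. The standard lower bounds give $n\sqrt T$, and the misspecification upper bound quoted above gives $n^2\sqrt T$.

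**Infinitely many regimes.** Let $d=K=n^4$, $S=n^6$, $T=n^{16}$ and $\rho=n^{s-4}$, with $0\le s\le1$. Then $I=n^sL$, $F=nL$, $C_j\ge B_j$, and
$$\log_n\frac{A_j}L=\frac{j(1+s)}{2j+1},\qquad\log_n\frac{B_j}L=\frac{2+js}{j+1}.$$
The first exponent increases with $j$. The second decreases with $j$ and exceeds $s$. So $R^*=\tilde\Theta(A_j)$ whenever $B_{j+1}\le A_j\le B_j$, that is, whenever
$$1-\frac{3j+2}{j^2}\le s\le1-\frac{3j+3}{j^2+j+1}.$$
For every $j\ge4$ this is an interval of positive length in $(0,1)$. Between this interval and the next, the rate is $B_{j+1}$.

## 6 Conclusions and Future Work

Small changes can prevent a learner from identifying invariant preferences, at a cost polynomially larger than the changes themselves. For disjoint payoffs with $I\le F$ and a long horizon, we determined this cost up to logarithmic factors.

Our policy enumerates exponentially many experts and must know $\rho$ and $S$. We do not know whether either requirement can be removed. The exact rate for product features with $m<K$ also remains open.

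## References

- Abe, N., and Long, P. 1999. Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Auer, P. 2002. Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.
- Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. 2002. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.
- Ben-David, S.; Pál, D.; and Shalev-Shwartz, S. 2009. Agnostic online learning. *COLT*.
- Cesa-Bianchi, N.; Long, P.; and Warmuth, M. 1996. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks* 7.
- Chen, Y.; Lee, C.-W.; Luo, H.; and Wei, C.-Y. 2019. A new algorithm for non-stationary contextual bandits: Efficient, optimal, and parameter-free. arXiv:1902.00980.
- Chu, W.; Li, L.; Reyzin, L.; and Schapire, R. 2011. Contextual bandits with linear payoff functions. *AISTATS*.
- Ding, Q.; Hsieh, C.-J.; and Sharpnack, J. 2020. Multiscale non-stationary stochastic bandits. arXiv:2002.05289.
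- Du, S.; Kakade, S.; Wang, R.; and Yang, L. 2020. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- Hassibi, B.; Sayed, A.; and Kailath, T. 1996. $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Processing* 44.
- Hu, Z.; Yao, Y.; Zhang, J.; and Zhou, Z. 2026. Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891.
- Jin, T. 2026. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Lattimore, T.; Szepesvári, C.; and Weisz, G. 2020. Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Lazzaretto, M.; Peters, J.; and Pfister, N. 2026. Invariance-based dynamic regret minimization. arXiv:2603.03843.
- Li, L.; Chu, W.; Langford, J.; and Schapire, R. 2010. A contextual-bandit approach to personalized news article recommendation. *WWW*.
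- Takemura, K., et al. 2021. A parameter-free algorithm for misspecified linear contextual bandits. *AISTATS*.
- Vovk, V.; Takemura, A.; and Shafer, G. 2005. Defensive forecasting. *AISTATS*.
- Xu, X.; Dong, F.; Li, Y.; He, S.; and Li, X. 2020. Contextual-bandit based personalized recommendation with time-varying user interests. *AAAI*. arXiv:2003.00359.
- Zhang, Z.; Cutkosky, A.; and Paschalidis, I. 2023. Unconstrained dynamic regret via sparse coding. *NeurIPS*.

## Appendices

### A. Proof of Theorem 1

We use two lemmas. All lemmas are proved after the three theorems.

**Lemma 1.** *Split the horizon into $M\le T$ epochs of at least $\lfloor T/M\rfloor$ rounds each. Let the features be fixed, all arms available, and the noise standard Gaussian. In each epoch, let one good arm have mean $\Delta$ and the others mean zero. Suppose that, given the earlier good arms, each good arm is uniform on a set of at least $\max\{2,K/2\}$ arms. If $\Delta\le\frac13\sqrt{MK/T}$, every policy has average regret at least $\Delta T/8$.*

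**Lemma 2.** *The vectors in (1) satisfy $\|\xi_w\|\le\kappa$ and $v_w^\top(v_{w^*}+\xi_w)=\mathbb 1\{w=w^*\}$. The words split into $j(g-1)+1$ lexicographic intervals, on each of which $w_1$ and $\xi_w$ are constant.*

**The term $I$.** Take zero centres, $x_t=\mathbf e_1$ and $M=\min\{T,\lfloor S/2\rfloor+1\}$. Draw the good arms independently and uniformly. Let $\theta_a(t)=\Delta\mathbf e_1$ while $a$ is good, and zero otherwise. There are at most $2(M-1)\le S$ changes. Since $I\le F$ and $\rho\le1$, we have $\sqrt{MK/T}\ge\rho/\sqrt2$. Lemma 1 with $\Delta=\rho/5$ gives $R^*\ge I/40$.

**The term $L$.** Take $\theta_a(t)=0$, $M=d$, and $x_t=\mathbf e_\tau$ in epoch $\tau$, again with independent uniform good arms. Coordinate $\tau$ of $\beta_a$ is $\Delta=\frac13\sqrt{dK/T}$ if $a$ is good in epoch $\tau$, and zero otherwise. Then $\|\beta_a\|\le1$, and Lemma 1 gives $R^*\ge L/24$.

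**The remaining terms.** Fix $j$, and let $Y=\min\{A_j,B_j,C_j\}$ and $\lambda=\log(2kK)>1$. It suffices to prove $R^*\ge cY/\sqrt\lambda$. By the two bounds above, we may assume
$$Y\ge4\sqrt\lambda\,\max\{L,I\}.$$
Then $p^{1/(2j)}\ge4$, so $j\le\lambda$. Define
$$M_0=\frac{Y^2}{KT},\qquad q_0=\frac{Y^2}{I^2},\qquad g_0=\frac{F^2}{Y^2}=\frac S{M_0},\qquad N=\frac{M_0Kq_0^j}{k}=\frac{Y^2}{L^2}\,q_0^j.$$
The inequalities $Y\le A_j$, $Y\le B_j$ and $Y\le C_j$ say, respectively,
$$N\le g_0^j,\qquad N\le K,\qquad q_0^j\le p.\tag{6}$$
In particular, $g_0\ge1$ and $M_0\le k$. Choose
$$q=\lfloor q_0\rfloor,\qquad g=\min\{\lceil4g_0\rceil,K\},\qquad\delta=\frac1{10j},\qquad\Delta=\frac{Y}{14\sqrt\lambda\,T}.$$
Then $N\le g^j$. We record three facts, which are used again in Appendix C.

*(i) Amplitude.* Let $\kappa=\sqrt{4\log K/q}$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm q^{-1/2}\}^q$ have inner product exceeding $\kappa$ in absolute value with probability at most $2/K^2$. A union bound yields $K\ge g$ unit vectors with no such pair. Since $q\ge q_0/2$, we have $\kappa\le\sqrt{8\lambda}\,I/Y$. Hence $\kappa\Delta\le\rho$.

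*(ii) Number of changes.* Each interval in Lemma 2 accounts for at most two changes. So the good arm of one epoch accounts for at most $2(j(g-1)+1)\le10jg_0$ changes. With $M\le\delta M_0$ epochs, the total is at most $M_0g_0=S$.

*(iii) Gap and norms.* If $\delta M_0/2\le M\le k$, then $\frac13\sqrt{MK/T}\ge Y/(3\sqrt{20j}\,T)\ge\Delta$. Also $\Delta^2\le M_0K/T\le kK/T$.

Now use the construction of Section 3.1 with
$$P=\lfloor d/q^j\rfloor,\qquad n=\lfloor\delta M_0/P\rfloor,\qquad M=Pn.$$
By (6), $P\ge1$, and hence $P\ge d/(2q_0^j)$. Since $M_0=dY^2/L^2\ge16\lambda d$, we have $n\ge1$. Therefore $\delta M_0/2\le M\le\delta M_0$. Moreover,
$$n\le2\delta N\le\min\{g^j,K/2\}.$$
So each good arm is drawn from at least $K/2+1$ arms.

By (iii), $\|\beta_a\|^2\le P\Delta^2\le dkK/T\le1$. By (i) and (ii), every realization belongs to the model. Lemmas 2 and 1 give $R^*\ge Y/(112\sqrt\lambda)$. ∎

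### B. Proof of Theorem 2

The argument also covers the hybrid model with $S\ge K$.

Give each level an independent copy of the noise variables, and use a further copy for plays after the last level. The law of the interaction is unchanged, because the level and arm of round $t$ are chosen before any noise of that round is seen.

Fix a level and condition on the coins and noise of all coarser levels. The rounds and arm sets that reach this level are then deterministic. So are the times and arms of its records, since the uncertainty test uses no rewards. Call $(t,a)$ a *forecast pair* if the level computes $\hat\mu_{t,a}$. These pairs and the vectors $U_{t,a}$ are deterministic as well.

Let $b^{(0)}$ be the sequence of values $x_t^\top\theta_a(t)$ on the records, and put $\bar\rho=\Lambda\rho$.

**Lemma 3.** *For $0\le i\le j$, the filters have the following properties.*

- *(a) The map $y^{(0)}\mapsto y^{(i)}$ has $\ell_2$ operator norm at most $2$.*
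- *(b) At each forecast pair, $\|u^{(i+1)}\|^2\le\gamma_{i+1}$.*
- *(c) If $\theta_a$ changes $s$ times along the records of a stage-$i$ window, the sum of $(b_n^{(i)})^2$ over that window is at most $(1+s)\bar\rho^2/\gamma_i$.*
- *(d) Each class has at most $p\Lambda/\gamma_{j+1}$ records.*

**Lemma 4.** *Suppose $\Delta\ge\Lambda^3\rho\sqrt\alpha$. With probability at least $1-1/T$ over the noise in the level's records, some expert satisfies $|f_{t,a}-\mu_{t,a}|\le\epsilon$ at every forecast pair.*

**Lemma 5.** *Let $H\ge0$. Suppose every level has at most $e^{\Lambda H}$ experts, whose predictions lie in $[-2,2]$, depend only on the level's inputs and records, and satisfy the conclusion of Lemma 4. Then*
$$R(T)=O\Big(\Lambda\Delta T+\frac{\Lambda^6kJ^j+\Lambda^2KH}{\Delta}\Big).$$

It remains to choose the parameters. Put
$$Y=2\Psi,\qquad\alpha=\lceil Y^2/I^2\rceil,\qquad\Delta=2\Lambda^3Y/T.$$
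If $\Delta>1$, the trivial bound $R(T)\le4T$ suffices. Otherwise $\Delta\in[1/T,1]$ and the hypothesis of Lemma 4 holds.

Let $j\ge0$ be the least integer with $\min\{B_{j+1},C_{j+1}\}\le Y$. Since $Y\ge2I$, we have $j\le\log_4p<\Lambda$. If $C_{j+1}\le Y$, then $\alpha^{j+1}\ge p$. If $B_{j+1}\le Y$, then $Kk/\alpha^{j+1}\le Y^2/T$. In both cases the second term of (4) is at most $Y^2/(KT)$.

If $j=0$, take $J=1$. If $j\ge1$, then $\min\{B_j,C_j\}>Y$, and the definition of $\Psi$ forces $A_j\le Y$. Take $J=\lfloor(Y/L)^{2/j}\rfloor\ge1$. Then
$$\frac{KS}{J\alpha}\le\frac{2F^2}{T}\Big(\frac LY\Big)^{2/j}\frac{I^2}{Y^2}=\frac{2Y^2}{T}\Big(\frac{A_j}Y\Big)^{(4j+2)/j}\le\frac{2Y^2}T.$$

In all cases $kJ^j\le Y^2/T$ and $KH\le3Y^2/T$. Lemma 5 gives $R(T)=O(\Lambda^4Y)$. ∎

### C. Proof of Theorem 3

**Upper bounds.** Appendix B gives $O(\Lambda^4\Psi)$. For the other bound, take $j=0$ and $\Delta=\Lambda^3(L+\sqrt dF)/T$. As before, we may assume $\Delta\le1$.

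Replace the experts by all paths $\hat\theta$ with at most $S$ changes and with values in an $\epsilon/(4T)$-net of the unit ball. Since $\epsilon\ge1/T$ and $S\ge K$, their number is at most
$$(KT+1)^S(12T^2)^{d(K+S)}\le e^{\Lambda dS}.$$
Let $\hat b$ be the analogue of $b^{(0)}$ for the path $\hat\theta$. Its expert predicts $\bar\mu_{t,a}-\langle u^{(1)},\hat b\rangle+x_t^\top\hat\theta_a(t)$, clipped to $[-2,2]$.

Consider the rounded true path. By (7) and (8) below, with probability at least $1-1/T$ its error at every forecast pair is at most $\epsilon/3+(1+\sqrt T)\epsilon/(4T)\le\epsilon$. Those two displays do not use the hypothesis of Lemma 4. Lemma 5 with $H=dS$ proves the bound.

**Lower bound.** The instance for $I$ is unchanged. For $L$, offer only arms 1 and 2 and use $k$ epochs. In epoch $\tau$ let $z_{t,1}=-z_{t,2}=\mathbf e_\tau$. Take $\theta_a(t)=0$ and independent uniform $\beta_\tau=\pm\Delta/2$, where $\Delta=\frac13\sqrt{k/T}$. Adding $\Delta/2$ to all rewards gives the two-arm case of Lemma 1, so $R^*\ge L/24$.

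For the remaining terms, keep the notation, the assumption on $Y$, and facts (i)–(iii) of Appendix A.

Suppose first that $\delta M_0<1$. Use one epoch with a uniform good arm $\sigma$. With the $K$ vectors from (i), take $z_{t,a}=v_a$, $x_t=\mathbf e_1$ and $\beta=\Delta v_\sigma$. Set $\theta_\sigma=0$, and $\theta_a=-\Delta(v_a^\top v_\sigma)\mathbf e_1$ for $a\ne\sigma$. Since $q\le k$, this instance is valid, and Lemma 1 applies.

Suppose now that $\delta M_0\ge1$. Set
$$N'=2\delta N,\qquad g'=\min\{g,\lceil N'\rceil\},\qquad n=\lceil N'/g'\rceil.$$
If $n\ge2$, then $g'=g<N'<K$, so $g\ge4g_0$. In that case
$$ng'\le2N'\le K/2,\qquad n\le g^{j-1},\qquad n\le\frac{2N'}g\le\frac{\delta K}{g_0}\le\delta M_0,$$
where the last step uses $K\le S$. The last two bounds on $n$ also hold when $n=1$. Use $P=\lfloor\delta M_0/n\rfloor$ runs of $n$ epochs, so that $M=Pn\in[\delta M_0/2,\delta M_0]$.

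Split the arms into $\lceil K/g'\rceil$ groups of size at most $g'$. Give each pair of a run and a group its own orthogonal copy of $\mathbb R^{q^j}$. The total dimension is at most
$$\frac{2MKq^j}{ng'}\le\frac{2\delta M_0Kq_0^j}{N'}=k.$$
Label the epochs of each run by the first $n$ words $w'\in[g]^{j-1}$. In epoch $w'$, let $x_t=v_{w'}$, which is the scalar $1$ if $j=1$. Give the $l$-th arm of each group the cross-feature $v_{(l,w')}$ in the corresponding copy. The user features fit in $\mathbb R^d$, since $q^{j-1}\le q_0^j\le\min\{k,N\}\le d$.

Draw each good arm uniformly among the arms whose group has not yet contained a good arm in this run. At least $\max\{2,K/2\}$ arms qualify. Let $\beta$ be $\Delta$ times the sum, over epochs, of the good arm's cross-feature. Then $\|\beta\|^2=M\Delta^2\le k^2K/T\le1$.

Suppose a group's good arm and epoch in some run correspond to the word $w^*$. Write (1) as $\xi_w=v_{w_1}\otimes\xi'_w$. In epoch $w'$ of that run, give the group's $l$-th arm the time-varying vector $\Delta\xi'_{(l,w')}$. All other time-varying vectors are zero.

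For $w=(l,w')$ we have $v_{w'}^\top\xi'_w=v_w^\top\xi_w$, so Lemma 2 shows that the means are as in Lemma 1. Each interval of Lemma 2 is a time interval for a single arm, so (ii) bounds the number of changes. By (i), (iii) and Lemma 1, $R^*\ge Y/(112\sqrt\lambda)$. ∎

### D. Proof of Lemma 1

We follow the argument of Auer et al. (2002). Condition on the earlier good arms and on the history before an epoch. The current good arm is still uniform on $K'\ge\max\{2,K/2\}$ candidates.

Let $N_a$ count the plays of arm $a$ in the first $h=\lfloor T/M\rfloor$ rounds of the epoch. Write $\mathbb E_a$ for expectation when $a$ is good, and $\mathbb E_0$ for expectation when all means are zero. The divergence from the second law to the first is $\Delta^2\mathbb E_0N_a/2$. Pinsker's inequality gives
$$\mathbb E_aN_a\le\mathbb E_0N_a+\tfrac12h\Delta\sqrt{\mathbb E_0N_a}.$$
By Cauchy–Schwarz, the average over candidates is at most $h/K'+\frac12h\Delta\sqrt{h/K'}\le3h/4$. Each epoch therefore costs at least $\Delta h/4$, and $Mh\ge T/2$. ∎

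### E. Proof of Lemma 2

The case $w=w^*$ is immediate. If the first difference is at position $i$, then
$$v_w^\top v_{w^*}=(v_{w_i}^\top v_{w_i^*})\prod_{l>i}v_{w_l}^\top v_{w_l^*}=-v_w^\top\xi_w,$$
and $\|\xi_w\|=|v_{w_i}^\top v_{w_i^*}|\le\kappa$.

The vector $\xi_w$ depends only on the prefix $(w_1^*,\dots,w^*_{i-1},w_i)$. There are $j(g-1)$ such prefixes, and the words with a given prefix form an interval. The word $w^*$ forms one more. ∎

### F. Proof of Lemma 3

Consider one filter on one window, with step $\gamma\le1$, features $\|\phi_n\|\le1$, scalar input $y$ and output $\tilde y$. Then
$$\tilde y_n=y_n-\langle\phi_n,\vartheta_n\rangle,\qquad\vartheta_n=\gamma\sum_{n'<n}\tilde y_{n'}\phi_{n'}.$$
Expanding the square gives
$$\|\vartheta_{n+1}\|^2-\|\vartheta_n\|^2\le\gamma\big(2\tilde y_ny_n-(2-\gamma)\tilde y_n^2\big)\le\gamma y_n^2.$$
Summing the first inequality and using Cauchy–Schwarz gives $\|\tilde y\|\le\|y\|/(1-\gamma/2)$. Summing the second shows that the functional $y\mapsto\langle\phi_n,\vartheta_n\rangle$ has squared norm at most $\gamma$.

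If $y_n=\langle\phi_n,\Theta\rangle$ throughout the window, then $\tilde y_n=\langle\phi_n,\Theta-\vartheta_n\rangle$, and
$$\|\Theta-\vartheta_{n+1}\|^2\le\|\Theta-\vartheta_n\|^2-\gamma\tilde y_n^2.$$
Hence $\|\tilde y\|^2\le\|\Theta\|^2/\gamma$ and $|\tilde y_n|\le\|\Theta\|$. The latter holds for every $\Theta$, so the filtered features again have norm at most one. By induction, all of the above applies at every stage, including to a tentative record.

(a) The operator norm is at most $\prod_{i=1}^j(1-\gamma_i/2)^{-1}\le2$, because $\sum_{i=1}^j\gamma_i\le1$.

(b) For $u^{(1)},\dots,u^{(j)}$ this was shown above. Also $\|u^{(j+1)}\|^2=\tilde z^\top V^{-1}(V-\mathbf I)V^{-1}\tilde z\le\gamma_{j+1}$.

(c) The case $i=0$ is clear. For $i\ge1$, split each of the $1+s$ constant stretches into at most $2h$ disjoint dyadic intervals $D$, with values $\theta_D$. Put $\Theta=\sqrt h\sum_D\mathbf e_D\otimes\theta_D$. Then $b_n^{(0)}=\langle\phi_n^{(0)},\Theta\rangle$ on the window, and
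$$\|\Theta\|^2\le2h^2(1+s)\rho^2\le(1+s)\bar\rho^2.$$
The earlier filters are linear and act inside this window, so $b_n^{(i-1)}=\langle\phi_n^{(i-1)},\Theta\rangle$. The bound $\|\tilde y\|^2\le\|\Theta\|^2/\gamma_i$ gives the claim.

(d) Each record multiplies $\det V$ by more than $1+\gamma_{j+1}$. Applying (a) to each coordinate gives $\operatorname{tr}V\le p+4T$, so $\det V\le(1+4T)^p$. The number of records is thus at most $2p\log(1+4T)/\gamma_{j+1}$. ∎

### G. Proof of Lemma 4

**Decomposition.** Let $\beta$ be the invariant parameter of the arm's class, and let $\eta^{(0)}$ be the noise on the records. By construction,
$$\tilde z=z_{t,a}-\sum_{i=1}^j\sum_nu_n^{(i)}z_n^{(i-1)},\qquad\sum_nu_n^{(j+1)}z_n^{(j)}=\tilde z-V^{-1}\tilde z.$$
Substituting $r^{(i)}=z^{(i)\top}\beta+b^{(i)}+\eta^{(i)}$ into (3) gives
$$\bar\mu_{t,a}=z_{t,a}^\top\beta+\sum_{i=1}^{j+1}\langle u^{(i)},b^{(i-1)}\rangle+\zeta_{t,a},\tag{7}$$
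where $\zeta_{t,a}=\sum_i\langle u^{(i)},\eta^{(i-1)}\rangle-\tilde z^\top V^{-1}\beta$.

The last term of $\zeta_{t,a}$ is at most $\sqrt{\gamma_{j+1}}\le\epsilon/\Lambda^2$ in absolute value. By Lemma 3(a,b), the noise term is a fixed linear form in $\eta^{(0)}$ of norm at most $2(j+1)\sqrt{\gamma_1}\le2\epsilon/\Lambda$. Its absolute value exceeds $\epsilon/4$ with probability at most $2e^{-\Lambda^2/128}$. By a union bound, with probability at least $1-1/T$,
$$|\zeta_{t,a}|\le\epsilon/3\quad\text{at every forecast pair.}\tag{8}$$

**Marked windows.** Consider the windows of stages $0,\dots,j$ as they stand at the end of the horizon. Mark:

1. every window along whose records $\theta_a$ changes;
2. in the hybrid model, every unfinished stage-$j$ window;
3. if $\alpha^{j+1}<p$, every remaining stage-$j$ window.

Split each $b^{(i)}$ into its restrictions to the marked and the unmarked stage-$i$ windows.

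**The unmarked part.** For $1\le i\le j$, the vector $u^{(i)}$ is supported in one stage-$i$ window. That window contains at most $\omega_i/\omega_{i-1}$ windows of stage $i-1$. By Lemma 3(b,c), the square of the unmarked part of $\langle u^{(i)},b^{(i-1)}\rangle$ is at most
$$\gamma_i\cdot\frac{\omega_i}{\omega_{i-1}}\cdot\frac{\bar\rho^2}{\gamma_{i-1}}=\alpha\bar\rho^2.$$

For $i=j+1$, consider the stage-$j$ windows of one class that rules 1 and 2 leave unmarked. At most $p\Lambda/(\gamma_{j+1}\omega_j)$ of them are finished, by Lemma 3(d), and at most one is unfinished. Summing over these windows,
$$\gamma_{j+1}\sum_n(b_n^{(j)})^2\le\Big(\frac{p\Lambda}{\alpha^j}+1\Big)\bar\rho^2.\tag{9}$$
If $\alpha^{j+1}\ge p$, this is at most $2\Lambda\alpha\bar\rho^2$. Otherwise rule 3 marks all these windows. So the unmarked parts contribute to (7) at most
$$(j+\sqrt{2\Lambda})\sqrt\alpha\,\bar\rho\le2\Lambda^2\rho\sqrt\alpha\le2\epsilon/\Lambda.$$

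**The marked part.** This part equals $\langle U_{t,a},\Xi\rangle$, where
$$\Xi=\big(\sqrt{\gamma_{i+1}}\;b^{(i)}_{\rm marked}\big)_{i=0}^j$$
does not depend on $(t,a)$.

Rules 1 and 2 mark nothing at stage 0. At each stage $i\ge1$ we have $\gamma_{i+1}/\gamma_i=1/J$. At such a stage, the sum of $1+s$ over the windows marked by rule 1 is at most $2S$. Rule 2 adds at most $K\le S$ windows without changes. Rule 3 is bounded by summing (9) over the $k/p$ classes and using $p>\alpha^j$. Hence
$$\|\Xi\|^2\le\frac{3jS\bar\rho^2}J+\frac{2k\Lambda\bar\rho^2}{\alpha^j}\mathbb 1\{\alpha^{j+1}<p\}\le3\Lambda\alpha\bar\rho^2H.$$
Since $|x_t^\top\theta_a(t)|\le\rho\le\epsilon/\Lambda^3$, equations (7) and (8) now give
$$|\bar\mu_{t,a}-\langle U_{t,a},\Xi\rangle-\mu_{t,a}|\le\epsilon/2.$$

**The accurate expert.** Go through the forecast pairs in order. While $|\langle U_{t,a},\Xi-\hat\Xi\rangle|>\epsilon/2$, append a triple with the sign of this inner product and make the corresponding update.

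Since $\|U_{t,a}\|^2\le j+1\le\Lambda$, each update lowers $\|\Xi-\hat\Xi\|^2$ by at least $\epsilon^2/(4\Lambda)$. Since $\epsilon^2\ge\Lambda^4\alpha\bar\rho^2$, the number of updates is at most
$$4\Lambda\|\Xi\|^2/\epsilon^2\le12H/\Lambda^2\le H.$$
The resulting list is therefore an expert, and its error is at most $\epsilon$. Clipping cannot increase the error, because $|\mu_{t,a}|\le2$. ∎

### H. Proof of Lemma 5

**Large forecast errors.** For a fixed level, let
$$X_t=\max_a|\hat\mu_{t,a}-\mu_{t,a}|\;\mathbb 1\{|\hat\mu_{t,a}-\mu_{t,a}|>4\epsilon\}.$$
The maximum is over the forecast pairs of round $t$, and $X_t=0$ if there are none.

Condition further on the noise in the level's records, and suppose an accurate expert $f^*$ exists. All expert predictions are now fixed. The coins and the noise of the probes are independent of this conditioning.

At a probe, put $y_f=\nu\psi_f(\mu_{t,a}-\hat\mu_{t,a})$. Then $|y_f|\le1/10$ and $y_f^2\le16\nu^2\psi_f^2$. Since $\nu\epsilon/2=20\nu^2$, the expected multiplier of $Z_f$ is at most
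$$\exp\big(y_f+\tfrac12\nu^2\psi_f^2-20\nu^2\psi_f^2\big)\le e^{y_f-y_f^2}\le1+y_f.$$
By (5), $\sum_fZ_fy_f=0$, so the total weight is a supermartingale. By Jensen's inequality, the final weight of $f^*$ satisfies $\mathbb E\log Z_{f^*}\le\Lambda H$.

If $\psi_{f^*}\ne0$, then $\mu_{t,a}-\hat\mu_{t,a}$ has the sign of $\psi_{f^*}$ and magnitude at least $\epsilon$. So the expected increase of $\log Z_{f^*}$ at a probe is at least $\frac\nu2|\psi_{f^*}|\,|\mu_{t,a}-\hat\mu_{t,a}|$. Moreover, $|\psi_{f^*}|=1$ whenever the forecast error exceeds $4\epsilon$. Each forecast pair is probed with probability $\Delta/(\epsilon K)$, and therefore
$$\frac{\Delta}{80K}\,\mathbb E\sum_tX_t\le\Lambda H.$$
An accurate expert fails to exist with probability at most $1/T$, and always $X_t\le4$. Unconditionally, then,
$$\mathbb E\sum_tX_t\le80K\Lambda H/\Delta+4.\tag{10}$$

**Elimination.** Let $\mu^*$ be the largest mean in the set that enters a level. If $X_t=0$, an arm with mean $\mu^*$ survives, and every survivor has mean at least $\mu^*-16\epsilon$. If $X_t>0$, then $X_t>4\epsilon$, and every survivor has mean at least $\mu^*-8\epsilon-2X_t\ge\mu^*-4X_t$.

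By induction over the levels, a play at accuracy $\epsilon$ has regret at most $32\epsilon$ plus four times the sum of $X_t$ over the coarser levels. A play after the last level obeys the same bound with $32\Delta$ in place of $32\epsilon$.

**Summation.** There are at most $\Lambda$ levels. By Lemma 3(d), each makes at most $k\Lambda^5J^j/\epsilon^2$ records. Each makes at most $T\Delta/\epsilon$ probes in expectation. Together with (10) and $\epsilon\ge\Delta$, this gives
$$R(T)\le32\Delta T+\Lambda\Big(\frac{32k\Lambda^5J^j}{\Delta}+32\Delta T+\frac{320K\Lambda H}{\Delta}+16\Big).$$
Since $\Delta T\ge1$, the lemma follows. ∎
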